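\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\true}{\mathrm{True}}
\newcommand{\false}{\mathrm{False}}
\DeclareMathOperator{\rem}{rem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{When can we detect that a sequence\\ in several indices is positive?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequences in any number of indices that are defined by finitely many
initial values and one linear partial recurrence of Poincar\'e type, of any order,
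with coefficients polynomial in all the indices. Positivity is undecidable for this
class. We give an induction procedure that proves positivity exactly when it is
stable, that is, when it survives arbitrary sufficiently small errors in the
coefficients at large indices. Unless the sequence has finite support, stability forces
a dominance condition on the recurrence, which can be checked in advance by quantifier
elimination. Under this condition the procedure terminates for almost all initial
values, provided that they are prescribed on sufficiently many levels. If in addition
there is no second nonnegative eigenvalue, positivity is decidable for all initial
values.
\end{abstract}

\section{Introduction}

A recurrence makes it easy to compute a sequence, but it seldom reveals the sign of the
terms. The most widely used automatic method for this question, due to Gerhold and
Kauers~\cite{GK}, searches for an induction proof whose step can be confirmed by real
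quantifier elimination. The search need not end. Kauers and Pillwein~\cite{KP} asked for
conditions under which it, or a variant of it, is certain to end, and found such
conditions for P-finite recurrences of order at most three.

For sequences in one index, much has been learned since. Pillwein~\cite{Pi} obtained
further termination criteria. Ibrahim and Salvy~\cite{IS1,IS2} showed that positivity is
decidable in every order if there is a unique simple dominant eigenvalue and the initial
values are generic; see~\cite{Ib,Ha} for later work. For constant coefficients given as
real numbers, Neumann~\cite{Ne} gave an algorithm that halts whenever the answer is
insensitive to small changes of the input.

Many classical positivity problems, however, have several indices. The best known ones
concern Taylor coefficients of rational functions~\cite{Sz,AG,SZ}, and induction with
quantifier elimination has been applied to some of them~\cite{Ka}. These results treat
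particular families. Multivariate asymptotics gives eventual positivity near a chosen
direction~\cite{BMPS}. The theorems of P\'olya~\cite{Po}, De~Angelis~\cite{DA} and Tan
and To~\cite{TT} on large powers of a polynomial cover all directions; in our terms they
concern order one and constant coefficients. We know of no published termination theorem
for partial recurrences with polynomial coefficients. The arguments for one index follow
a vector of fixed length into a cone. With several indices, the corresponding state
consists of all terms on a few consecutive levels $n_1+\dots+n_d=t$, and its length is
unbounded. Moreover, the limit of the recurrence depends on the direction in which the
indices grow.

We settle the termination question for a new procedure, Algorithm~\ref{alg:2}, on all
partial recurrences of Poincar\'e type as defined in Section~\ref{sec:prelim}. The
procedure refutes every false positivity claim, and it proves a true one if and only if
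the claim is stable under small errors in the coefficients (Theorem~\ref{thm:main}).
There is no restriction on the order or on the number of indices, and no assumption on
the eigenvalues. Instead, we show that a single stably positive solution of infinite
support forces a dominant eigenvalue in every direction and for every exponential profile
(Theorem~\ref{thm:nec}). The reason is that small errors, applied on nested regions, can
deform the local shape of a solution into any of these profiles.

The dominance condition is decidable, so it also serves as an a priori criterion. If it
holds, Algorithm~\ref{alg:2} terminates for almost all initial values, provided that
enough levels are prescribed (Theorem~\ref{thm:generic}). If moreover no other eigenvalue
is real and nonnegative, plain induction terminates for all initial values
(Theorem~\ref{thm:all}). The case of one index and order three is the conjecture
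of~\cite{KP}. Without the extra hypothesis, positivity is undecidable even for one fixed
dominant recurrence (Remark~\ref{rem:undec}). For one index, stable positivity includes
the generic positive solutions treated in~\cite{KP,IS1} (Remark~\ref{rem:one}). For
rational functions of bounded degree in any number of variables, the procedure terminates
outside a hypersurface (Corollary~\ref{cor:rat}). We make no claims about running time.

\section{Preliminaries}\label{sec:prelim}

For $z\in\C^d$ we write $s(z)=z_1+\dots+z_d$, $z^+=(|z_1|,\dots,|z_d|)$ and
$|z|=s(z^+)$. The unit vectors are $e_1,\dots,e_d$. The \emph{level} of $n\in\Z^d$
is~$s(n)$; on $\N^d$ it equals~$|n|$. For an order $r\ge1$ put
\[
 K=\{k\in\N^d:1\le|k|\le r\},\qquad \Delta=\{x\in\R^d:x\ge0,\ s(x)=1\},
\]
and let $\Delta^\circ$ be the set of points of $\Delta$ without zero coordinates.

A sequence $f\colon\N^d\to\R$ is always extended by zero to~$\Z^d$. As is customary, we
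call it \emph{positive} if $f(n)\ge0$ for all~$n$. We consider sequences given by
\emph{initial values} $f(n)$ for $|n|<n_0$ and a \emph{recurrence}
\begin{equation}\label{eq:rec}
 f(n)=\sum_{k\in K}a_k(n)f(n-k)\quad(n\in\N^d,\ |n|\ge n_0),\qquad a_k=\frac{p_k}{p_0}.
\end{equation}
Here $p_0$ and the $p_k$ are polynomials in $n_1,\dots,n_d$ with real algebraic
coefficients, and $p_0(n)\neq0$ in the stated range. Initial values are real, and they
are algebraic when they are passed to an algorithm. At a point $n\notin\N^d$,
equation~\eqref{eq:rec} holds with any coefficients, because all its terms vanish.

The recurrence is \emph{of Poincar\'e type} if $\deg p_k\le\deg p_0$ for all $k$ and the
homogeneous part of $p_0$ of highest degree has no zero on~$\Delta$.
\begin{center}
 \fbox{Every recurrence in this paper is of Poincar\'e type.}
\end{center}
The limits $\alpha_k(\xi)=\lim_{t\to\infty}a_k(t\xi)$ are then continuous functions of
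the \emph{direction} $\xi\in\Delta$, and for each fixed $\nu\in\Z^d$ we have, uniformly
for real $n\ge0$,
\begin{equation}\label{eq:limit}
 a_k(n+\nu)-\alpha_k(n/|n|)\to0\qquad(|n|\to\infty).
\end{equation}
In particular, the coefficients in~\eqref{eq:rec} are bounded. If
$Q=1-\sum_k\beta_kx^k$, the Taylor coefficients of $P/Q$ belong to this class for every
polynomial~$P$, with $a_k=\beta_k$. So do those of~$Q^{-\omega}$, with
$a_k(n)=\beta_k(|n|+(\omega-1)|k|)/|n|$. We do not require $f$ to be holonomic.

\begin{definition}
A solution $f$ of \eqref{eq:rec} is \emph{stably positive} if there are $\eps>0$ and
$N\ge n_0$ with the following property. Whenever $g\colon\N^d\to\R$ agrees with $f$ below
level~$N$ and satisfies
\[
 g(n)=\sum_{k\in K}b_k(n)g(n-k)\qquad(n\in\N^d,\ |n|\ge N)
\]
with real numbers $b_k(n)$ such that $|b_k(n)-a_k(n)|\le\eps$, then $g$ is positive.
\end{definition}

The errors $b_k(n)-a_k(n)$ may vary freely with~$n$. Taking them to be zero shows that a
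stably positive sequence is positive.

For $\beta\in\R^K$, the \emph{characteristic polynomial} is
\[
 \chi_\beta(y;z)=y^r-\sum_{k\in K}\beta_k\,z^k\,y^{r-|k|}.
\]
Every real homogeneous polynomial of degree $r$ in $(y,z)$ that contains the term $y^r$
with coefficient one arises in this way. The roots in $y$ are the \emph{eigenvalues} at
$z\in\C^d$, and $\rho_\beta(z)$ is their largest modulus. It is continuous in
$(\beta,z)$, and $\rho_\beta(tz)=|t|\rho_\beta(z)$. If $y$ and all $z_i$ are nonzero,
then $y^{s(n)}z^{-n}$ solves the recurrence with constant coefficients $\beta$ on~$\Z^d$
exactly when $\chi_\beta(y;z)=0$. For $\beta=\alpha(\xi)$ we write $\chi_\xi$
and~$\rho_\xi$.

\begin{definition}
The recurrence is \emph{dominant} if the following two conditions hold.
\begin{itemize}
\item[(D1)] For all $\xi,x\in\Delta$, the number $\rho_\xi(x)$ is nonzero, it is a simple
 root of $\chi_\xi(\,\cdot\,;x)$, and all other roots have smaller modulus.
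\item[(D2)] There is $\kappa>0$ such that
 $\rho_\xi(z)\le\rho_\xi(z^+)-\kappa\,(|z|-|s(z)|)$ for all $\xi\in\Delta$ and
 $z\in\C^d$.
\end{itemize}
\end{definition}

Both are first order statements over the reals, so quantifier elimination~\cite{BPR}
decides them. For $d=1$, (D2) always holds and (D1) is the usual hypothesis of a unique
simple positive dominant eigenvalue. Condition (D2) is akin to the conditions
of~\cite{DA,TT} and to the dissipativity of parabolic difference schemes~\cite{Jo,Th}.

We call $\beta\in\R^K$ \emph{weakly dominant} if $\rho_\beta(x)$ is an eigenvalue at
every $x\in\Delta$ and $\rho_\beta(z)\le\rho_\beta(z^+)$ for all~$z$. Distances in $\R^K$
refer to the maximum norm.

\begin{lemma}\label{lem:interior}
Suppose that, for some $\eps>0$, every $\beta$ within distance $\eps$ of some
$\alpha(\xi)$ is weakly dominant. Then the recurrence is dominant.
\end{lemma}

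\begin{proof}
For a small $\kappa>0$, independent of~$\xi$, the polynomial $\chi_\xi(y+\kappa s(z);z)$
equals $\chi_\beta$ for a weakly dominant~$\beta$. The roots of $\chi_\xi$ are those of
$\chi_\beta$ increased by $\kappa s(z)$. Hence at $x\in\Delta$ the number
$\rho_\beta(x)+\kappa$ is a root of $\chi_\xi$, and every root different from it has
smaller modulus. It follows that
\[
 \rho_\xi(z)\le\rho_\beta(z^+)+\kappa|s(z)|=\rho_\xi(z^+)-\kappa\,(|z|-|s(z)|).
\]
It remains to show simplicity. Suppose that $\chi_\xi(y;x)=(y-\rho)^2h(y)$ with
$x\in\Delta$, $\rho=\rho_\xi(x)$ and $h=\sum_jh_jy^j$. The polynomial
$\chi_\xi+\eta^2\sum_jh_jy^js(z)^{r-j}$ equals $((y-\rho)^2+\eta^2)h(y)$ at $z=x$. Its
roots of largest modulus there are $\rho\pm\ii\eta$. For small $\eta>0$ this contradicts
weak dominance.
\end{proof}

\section{Induction in Several Indices}

\subsection{The Plain Version}

We first adapt the method of~\cite{GK} to induction on the level. Fix a depth $D\ge r$.
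Introduce a real variable $u_\nu$ in place of $f(n-\nu)$ for each $\nu\in\N^d$ with
$D-r<|\nu|\le D$. Put $U_\nu=u_\nu$ for these~$\nu$, and
\[
 U_\nu=\sum_{k\in K}a_k(n-\nu)\,U_{\nu+k}\qquad(\nu\in\N^d,\ |\nu|\le D-r).
\]
Then $U_\nu$ is a linear form in~$u$, with coefficients rational in~$n$, that represents
$f(n-\nu)$. The \emph{induction step formula} is
\[
 \Psi(D,N):\quad\forall\,n\in\R^d\ \forall\,u:\
 \Bigl(n\ge0\land|n|\ge N\land\bigwedge_{1\le|\nu|\le D}U_\nu\ge0\Bigr)
 \Longrightarrow U_0\ge0 .
\]
This formula, and the formula $\Phi$ below, are understood to assert also that
$p_0(n-\nu)\ne0$ for all real $n\ge0$ with $|n|\ge N$ and all $\nu\in\N^d$ with
$|\nu|\le D-r$. That assertion is true once $N$ is large.

\begin{algorithm}\label{alg:1}\hfill\\
\textit{Input:} A recurrence \eqref{eq:rec} and initial values, defining $f$.\\
\textit{Output:} $\true$ only if $f$ is positive, $\false$ only if it is not. The
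computation may be infinite.
\begin{tabbing}
1\quad\=\textbf{for} $N=n_0,n_0+1,\dots$ \textbf{do}\\
2\>\quad\textbf{if} $f(n)<0$ for some $n$ with $|n|<N$ \textbf{then return} $\false$\\
3\>\quad\textbf{if} $\Psi(D,N)$ for some $D$ with $r\le D\le N-n_0$
   \textbf{then return} $\true$
\end{tabbing}
\end{algorithm}

Correctness follows by substituting $u_\nu=f(n-\nu)$. Points near the boundary of $\N^d$
need no separate treatment, since the zero values outside $\N^d$ satisfy both the
recurrence and the hypothesis.

\subsection{A Version with Perturbed Recurrences}

For one index, Kauers and Pillwein strengthen the claim to $f(n+1)\ge\mu f(n)$, and
Ibrahim and Salvy strengthen it to membership in a contracted cone. We use a different
strengthening. It says that $f$ would still be positive if the last few levels were
computed with a slightly wrong recurrence.

Fix $\eps>0$. For each $j\in\{1,\dots,r\}$ and each choice of sign, form a
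\emph{perturbed recurrence} by adding $\pm\eps\,j!/(k_1!\cdots k_d!)$ to $a_k$ for all
$k$ with $|k|=j$. We number these recurrences by $i=1,\dots,2r$. Their coefficients
differ from the $a_k$ by at most $\eps d^r$, and their characteristic polynomials are
\begin{equation}\label{eq:pert}
 \chi_\xi^{(i)}(y;z)=\chi_\xi(y;z)\mp\eps\,s(z)^jy^{r-j}.
\end{equation}

Now fix $M\ge r$. For $n\in\N^d$ with $|n|\ge n_0+M$, let $f_i(n)$ be the value at $n$ of
the sequence that agrees with $f$ below level $|n|-M+r$ and obeys the $i$th perturbed
recurrence from that level on. It is a linear combination of the values $f(n-\nu)$ with
$M-r<|\nu|\le M$. The definition makes sense for any sequence~$f$. We also put $f_0=f$.

For $D>M$ and $\mu\in\N^d$ with $|\mu|\le D-M$, let $U^{(i)}_\mu$ be the linear form
in~$u$ obtained from the expression for $f_i(n-\mu)$ by replacing each $f(n-\nu)$
by~$U_\nu$. The new induction step formula is
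\begin{align*}
 \Phi(\eps,M,D,N):\quad\forall\,n\in\R^d\ \forall\,u:\
 &\Bigl(n\ge0\land|n|\ge N\land u\ge0\land
   \bigwedge_{i=1}^{2r}\ \bigwedge_{|\mu|=D-M}U^{(i)}_\mu\ge0\Bigr)\\
 &\Longrightarrow\ \bigwedge_{i=0}^{2r}\ U^{(i)}_0\ge\frac1N\sum_\nu u_\nu .
\end{align*}
If it is true for one $N$, it is true for all larger ones.

\begin{algorithm}\label{alg:2}\hfill\\
\textit{Input and output:} As in Algorithm~\ref{alg:1}.
\begin{tabbing}
1\quad\=\textbf{for} $N=n_0,n_0+1,\dots$ \textbf{do}\\
2\>\quad\textbf{if} $f(n)<0$ for some $n$ with $|n|<N$ \textbf{then return} $\false$\\
3\>\quad\textbf{if} $f$ vanishes on the levels $N-r,\dots,N-1$
   \textbf{then return} $\true$\\
4\>\quad\textbf{for} $\eps\in\{1,\frac12,\dots,\frac1N\}$ and $r\le M<D\le N-n_0$
   \textbf{do}\\
5\>\qquad\textbf{if} $\Phi(\eps,M,D,N)$ and $f_1,\dots,f_{2r}\ge0$ on the levels
   $N-D+M,\dots,N-1$\\
6\>\qquad\quad\textbf{then return} $\true$
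\end{tabbing}
\end{algorithm}

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:2} is correct. If it returns $\true$, then $f$ is stably positive.
\end{theorem}

\begin{proof}
The output $\false$ comes with a negative term. If the test in line~3 succeeds, then
every solution perturbed from level $N$ on vanishes from that level on, so $f$ is stably
positive.

Suppose that the test in line~5 succeeds. Let $g$ agree with $f$ below level $N$ and
satisfy \eqref{eq:rec} afterwards with errors at most $\eps'\le1$ in the coefficients.
We show by induction on the level that $g\ge0$ everywhere and that
$g_1,\dots,g_{2r}\ge0$ from level $N-D+M$ on. Below level $N$ we have $g_i=f_i$, so
lines~2 and~5 provide the base case.

Let $n\in\N^d$ with $|n|\ge N$, and put $u_\nu=g(n-\nu)\ge0$. For $i\ge1$ and
$|\mu|=D-M$, the number $g_i(n-\mu)$ depends only on these values. It therefore equals
$U^{(i)}_\mu$, and the hypothesis of $\Phi$ holds. Hence
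$U^{(i)}_0\ge\frac1N\sum u_\nu$ for $i=0,\dots,2r$. The number $g_i(n)$ is computed from
$u$ in the same way as $U^{(i)}_0$, except for the errors. Since $D$ is fixed and the
$a_k$ are bounded,
\[
 |g_i(n)-U^{(i)}_0|\le c\,\eps'\sum_\nu u_\nu
\]
with $c$ independent of $n$, $g$ and~$\eps'$. For $\eps'\le1/(cN)$ we get $g_i(n)\ge0$.
\end{proof}

This argument applies equally to real initial values.

\section{Terminating Cases}

Both algorithms terminate if $f$ has a negative term, so only positive sequences are at
issue. We show that stability implies dominance, and that dominance makes an induction
step formula true. This determines the inputs on which Algorithm~\ref{alg:2} terminates.
We then derive criteria that can be checked on the recurrence.

\subsection{From Stability to Dominance}

We begin with constant coefficients $\beta\in\R^K$ on a half space. Fix $\eps>0$ and let
$B=\{n\in\Z^d:-r\le s(n)\le-1\}$. A \emph{continuation} of $h\colon B\to\R$ is a function
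$g$ on $\{n\in\Z^d:s(n)\ge-r\}$ that extends $h$ and satisfies
\[
 g(n)=\sum_{k\in K}b_k(n)g(n-k),\qquad|b_k(n)-\beta_k|\le\eps\qquad(s(n)\ge0).
\]
It is \emph{exact} if $b_k(n)=\beta_k$ throughout. Let $\mathcal C(\beta,\eps)$ be the
set of those $h$ all of whose continuations are nonnegative everywhere, including on~$B$.

\begin{lemma}\label{lem:safe}
If $\mathcal C(\beta,\eps)$ contains a function $h\ne0$ with $h(n)=O(e^{L|n|})$ for some
$L>0$, then $\beta$ is weakly dominant.
\end{lemma}

\begin{proof}
Write $\mathcal C,\chi,\rho$ for $\mathcal C(\beta,\eps),\chi_\beta,\rho_\beta$. For
fixed $b$, each value of a continuation is a finite linear combination of values on~$B$.
So $\mathcal C$ is a convex cone, closed under pointwise convergence. Two further
properties will be used.
\begin{itemize}
\item[(i)] If $g$ continues an element of $\mathcal C$ and $s(\nu)\ge0$, then the
 restriction of $g(\,\cdot+\nu)$ to $B$ lies in~$\mathcal C$. Indeed, a continuation of
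 this restriction can be shifted back and joined to~$g$.
\item[(ii)] The exact continuation $g$ of an element of $\mathcal C$ satisfies
 $g(n)\ge\eps g(n-k)$ for $s(n)\ge0$ and $k\in K$. To see this, lower the single
 coefficient $b_k(n)$ by~$\eps$.
\end{itemize}
Let $X$ be the set of $x\in(0,\infty)^d$ such that $\chi(1;x)=0$ and the function
$n\mapsto x^{-n}$ on $B$ belongs to~$\mathcal C$. By~(ii), every $x\in X$ has
$x_i\le1/\eps$ for all~$i$.

\emph{Step 1: $X$ is not empty.} We use the classical fixed point argument for commuting
operators that preserve a cone (cf.~\cite{KR}). Let $\Lambda=\{\nu\in\Z^d:s(\nu)=0\}$ and
\[
 \mathcal C'=\{v\in\mathcal C:\ e^{(L+1)|\mu|}v-v(\,\cdot+\mu)\in\mathcal C
   \text{ for all }\mu\in\Lambda\}.
\]
The series $v=\sum_{\nu\in\Lambda}e^{-(L+1)|\nu|}h(\,\cdot+\nu)$ converges pointwise to a
nonzero element of~$\mathcal C$. It lies in~$\mathcal C'$, because by the triangle
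inequality each of the differences above is a combination of translates of $h$ with
nonnegative weights.

Put $\sigma(v)=\sum_{j=1}^rv(-je_1)$. Elements of $\mathcal C'$ satisfy
$0\le v(\mu-je_1)\le e^{(L+1)|\mu|}\sigma(v)$ for $\mu\in\Lambda$ and $1\le j\le r$. Thus
$\sigma>0$ on $\mathcal C'\setminus\{0\}$, and $\{v\in\mathcal C':\sigma(v)=1\}$ is a
nonempty compact convex subset of~$\R^B$.

Let $T_iv$ be the restriction to $B$ of $g(\,\cdot+e_i)$, where $g$ is the exact
continuation of~$v$. The maps $T_1,\dots,T_d$ are linear and continuous, and they commute
with each other and with translations by~$\Lambda$. They preserve $\mathcal C'$ by~(i),
and by~(ii) they send its nonzero elements to nonzero elements. The Schauder--Tychonoff
theorem, applied to $v\mapsto T_1v/\sigma(T_1v)$, gives an eigenvector of $T_1$ in
$\mathcal C'$ with a positive eigenvalue. Intersect $\mathcal C'$ with this eigenspace
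and repeat with $T_2,\dots,T_d$. We obtain $v\in\mathcal C\setminus\{0\}$ and $x_i>0$
with $T_iv=x_i^{-1}v$ for all~$i$. The exact continuation of $v$ is then a positive
multiple of~$x^{-n}$, so $x\in X$.

\emph{Step 2: If $x\in X$, then $\rho(z)\le1=\rho(x)$ whenever $z^+=x$, and $1$ is a
simple root of $\chi(\,\cdot\,;x)$.} Let $w\colon\Z^d\to\C$ solve the recurrence with
coefficients~$\beta$, and suppose that $w(n)x^n$ is bounded on each level. For $\eta>0$
and a complex number $\zeta$ of modulus one, define
\[
 g(n)=x^{-n}\quad(n\in B),\qquad
 g(n)=x^{-n}+\eta\operatorname{Re}(\zeta w(n))\quad(s(n)\ge0).
\]
The defect $g(n)-\sum_k\beta_kg(n-k)$ is zero for $s(n)\ge r$. For $0\le s(n)<r$ it is
$O(\eta)x^{-n}$, while $g(n-e_1)=(1+O(\eta))x_1x^{-n}$, uniformly in $n$ and~$\zeta$. For
small $\eta$ the defect can thus be absorbed into $b_{e_1}(n)$, and $g$ is a
continuation. Hence $g\ge0$ for every~$\zeta$, which means that $|w(n)|x^n\le1/\eta$ for
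all $n$ with $s(n)\ge0$.

Taking $w(n)=y^{s(n)}z^{-n}$ shows that every nonzero eigenvalue $y$ at $z$ has
$|y|\le1$. If $1$ were a multiple root of $\chi(\,\cdot\,;x)$, then $w(n)=s(n)x^{-n}$
would be a solution violating the bound.

\emph{Step 3: If $x\in X$, then every real $x'$ close enough to $x$ with $\chi(1;x')=0$
lies in~$X$.} Put $\ell(n)=\sum_in_i\log(x_i/x_i')$ and $\eta=\max_i|\log(x_i/x_i')|$.
With $s_+(n)=\max(s(n),0)$, define
\[
 \varphi(n)=\max\bigl(-2\eta s_+(n),\ \min(\ell(n),\,2\eta s_+(n))\bigr),
 \qquad g(n)=x^{-n}e^{\varphi(n)}.
\]
Then $\varphi=0$ on~$B$, $|\varphi(n)-\varphi(n-k)|\le2\eta|k|$, and
\[
 g(n)=\sum_{k\in K}\beta_k\,e^{\varphi(n)-\varphi(n-k)}\,g(n-k).
\]
So $g$ is a continuation of $x^{-n}$ if $\eta$ is small. For fixed $n$ and large $t$ we
have $\varphi(n+te_1)=\ell(n+te_1)$. Therefore $(x_1')^tg(n+te_1)\to(x')^{-n}$ for
each~$n$. By (i) and the closedness of~$\mathcal C$, we get $x'\in X$.

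\emph{Step 4.} Let $Y=\{x/|x|:x\in X\}\subseteq\Delta^\circ$. If $\hat x\in Y$, then by
Step~2 the corresponding point of $X$ is $\hat x/\rho(\hat x)$, and $\rho(\hat x)$ is a
simple eigenvalue at~$\hat x$. By the implicit function theorem and Step~3, $Y$ is open
in~$\Delta^\circ$. It is also closed in~$\Delta^\circ$, because $\rho\ge\eps/d$ on~$Y$,
$\rho$ is continuous, and $\mathcal C$ is closed. By Step~1 and connectedness,
$Y=\Delta^\circ$. Step~2 now gives the two conditions of weak dominance whenever
$x\in\Delta^\circ$ and $z^+\in\Delta^\circ$. Homogeneity and continuity give the rest.
\end{proof}

\begin{theorem}\label{thm:nec}
If a recurrence has a stably positive solution with infinite support, then it is
dominant.
\end{theorem}

\begin{proof}
Let $f$ be stably positive with constants $\eps\le1$ and~$N$. As in~(ii),
$f(n)\ge\eps f(n-e_i)$ for $n\in\N^d$ with $|n|\ge N$. Choose $n_*$ with $|n_*|\ge N$ and
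$f(n_*)>0$. Then $f(n)\ge\eps^{|n|}f(n_*)$ on $n_*+\N^d$. Since the $a_k$ are bounded,
$f$ grows at most exponentially.

Fix $\xi\in\Delta^\circ$ and $L>0$. For large $t$ choose $m_t\in n_*+\N^d$ on level $t$
such that $m_t/t\to\xi$. Let $n_t$ maximize $f(n)e^{-L|n-m_t|}$ over the levels
$t-r+1,\dots,t$. Then
\[
 L\,|n_t-m_t|\le\log\frac{f(n_t)}{f(m_t)}\le ct
 \qquad\text{and}\qquad f(n)\le f(n_t)\,e^{L|n-n_t|}
\]
for all $n$ on these levels, with $c$ independent of $t$ and~$L$. Let $\nu_t$ be the
point of $n_t+\N e_1$ on level $t+1$, and put $h_t(n)=f(\nu_t+n)/f(n_t)$ for $n\in B$. We
have $0\le h_t(n)\le e^{L(|n|+r)}$, and $h_t$ equals $1$ at one of the points
$-e_1,\dots,-re_1$. Along a subsequence, $h_t$ converges pointwise to a function $h\ne0$
with the same bound, and $\nu_t/t$ converges to some $\xi'\in\Delta$ with
$|\xi'-\xi|\le c/L$. We take $L$ so large that $\xi'\in\Delta^\circ$.

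We claim that $h\in\mathcal C(\alpha(\xi'),\eps/2)$. Let coefficients $b_k(m)$ within
$\eps/2$ of $\alpha_k(\xi')$ be given, and let $g$ and $g_t$ be the resulting
continuations of $h$ and~$h_t$. For a fixed~$n$, the computation of $g(n)$ uses the
coefficients at finitely many points~$m$. For large $t$ in the subsequence, the points
$\nu_t+m$ lie in~$\N^d$, and $|b_k(m)-a_k(\nu_t+m)|\le\eps$ by~\eqref{eq:limit}. Perturb
\eqref{eq:rec} by using $b_k(m)$ at these points and $a_k$ elsewhere. The perturbed
solution has the value $f(n_t)g_t(n)$ at $\nu_t+n$. Hence $g_t(n)\ge0$, and $g(n)\ge0$ in
the limit. This proves the claim.

If $\beta$ is within $\eps/4$ of $\alpha(\xi')$, then $h\in\mathcal C(\beta,\eps/4)$, so
$\beta$ is weakly dominant by Lemma~\ref{lem:safe}. As $\xi$ and $L$ vary, the points
$\xi'$ are dense in~$\Delta$. Hence every $\beta$ within $\eps/8$ of some $\alpha(\xi)$,
$\xi\in\Delta$, is weakly dominant. Now apply Lemma~\ref{lem:interior}.
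\end{proof}

\subsection{From Dominance to an Induction Step}

In Lemmas~\ref{lem:coeff} to~\ref{lem:step} the recurrence is assumed to be dominant. The
set
\[
 \Gamma=\{(\xi,x)\in\Delta\times[0,\infty)^d:\rho_\xi(x)=1\}
\]
is then compact. At a point of $\Gamma$ we write $\chi_\xi(y;x)=(y-1)\,q(y)$. The
polynomial $q$ is monic and has all its roots in the open unit disc, so $q(1)>0$.

A \emph{form} will be a homogeneous polynomial, in $x$ or in $(y,x)$, whose coefficients
are continuous real functions of $\xi\in\Delta$. For a form $G$ in $x$ of degree~$t$, we
write $G\succ0$ if every monomial of degree $t$ has a coefficient greater than zero for
all~$\xi$. The first lemma extends to higher order the sufficient conditions
of~\cite{Po,DA,TT}. Like the proof in~\cite{DA}, ours uses a saddle point, and it has to
be uniform up to the boundary of the orthant.

\begin{lemma}\label{lem:coeff}
For $t\ge t_0$, let $G_t$ be forms in $x$ of degree $t$ such that
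\begin{equation}\label{eq:forms}
 G_t=\sum_{k\in K}\alpha_k(\xi)\,x^k\,G_{t-|k|}\qquad(t\ge t_0+r).
\end{equation}
If $\lim_{t\to\infty}G_t>0$ at every point of~$\Gamma$, then $G_t\succ0$ for all
large~$t$.
\end{lemma}

\begin{proof}
By \eqref{eq:forms}, $G_t(z)$ is the sum of the residues of
$y^{t-t_0}R(y)/\chi_\xi(y;z)$, for a polynomial $R$ of degree less than $r$ that depends
continuously on $(\xi,z)$. This has two consequences. First, for every $\eta>0$,
\begin{equation}\label{eq:crude}
 G_t(z)=O\bigl((\rho_\xi(z)+\eta)^t\bigr)
\end{equation}
uniformly on compact sets. Second, let $\Omega$ be the open set of pairs $(\xi,z)$ at
which one simple nonzero eigenvalue $\lambda(z)=\lambda(\xi,z)$ exceeds all others in
modulus. Then $G_t/\lambda^t$ converges locally uniformly on $\Omega$ to a continuous
function~$c$. The function $\lambda$ is holomorphic in~$z$, and its derivatives are
continuous on~$\Omega$. We have $\Delta\times\Delta\subset\Omega$ by~(D1), and $c>0$
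there by the hypothesis and homogeneity.

Suppose that the lemma fails. Then there is a sequence of triples $(t,\xi,\nu)$ with
$|\nu|=t\to\infty$ such that the coefficient $\gamma$ of $x^\nu$ in $G_t$ at $\xi$ is at
most zero. For each triple let $x$ minimize $\lambda(x)^t/x^\nu$ over the points of
$\Delta$ that have the same support as~$\nu$. The minimum exists, because the function
tends to infinity at the boundary of this face. As the function is homogeneous of degree
zero, we get
\begin{equation}\label{eq:saddle}
 \nu_i=t\,x_i\,\partial_i\log\lambda(x)\qquad(i=1,\dots,d).
\end{equation}
After passing to a subsequence and renumbering, $(\xi,x)\to(\xi^*,x^*)$ with $x_d^*>0$,
and $\{1,\dots,d-1\}=I\cup J$, where $tx_i\to\infty$ for $i\in I$ and $tx_i$ is bounded
for $i\in J$. By~\eqref{eq:saddle}, we may assume that $\nu_i$ is constant for $i\in J$.

Put $z_i=x_ie^{\ii\theta_i}$ with $\theta_d=0$. Since $G_t$ is homogeneous,
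\begin{equation}\label{eq:cauchy}
 (2\pi)^{d-1}\,\frac{\gamma\,x^\nu}{\lambda(x)^t}
 =\int_{[-\pi,\pi]^{d-1}}\frac{G_t(z)}{\lambda(x)^t}\,e^{-\ii\nu\cdot\theta}\,d\theta .
\end{equation}
Let $E=\sum_{i<d}x_i\theta_i^2$. Then $|z-x|\le\sqrt E$ and
\[
 1-|s(z)|\ge\tfrac12\bigl(1-|s(z)|^2\bigr)
 =\sum_{i<j}x_ix_j\bigl(1-\cos(\theta_i-\theta_j)\bigr)\ge\frac{2x_d}{\pi^2}E .
\]
So (D2) gives $\rho_\xi(z)\le\lambda(x)e^{-\kappa'E}$ with a fixed $\kappa'>0$. Choose
$E_0>0$ so small that the pairs $(\xi,z)$ with $E\le E_0$ stay in a compact subset
of~$\Omega$. On the part $E>E_0$, the integrand is exponentially small in $t$
by~\eqref{eq:crude}. On the part $E\le E_0$, it is $O(e^{-\kappa'tE})$.

Substitute $\theta_i=v_i/\sqrt{tx_i}$ for $i\in I$, and multiply \eqref{eq:cauchy} by
$\prod_{i\in I}\sqrt{tx_i}\le t^{d/2}$. The part $E>E_0$ still tends to zero. On the
other part the integrand is $O(\exp(-\kappa'\sum_{i\in I}v_i^2))$, so dominated
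convergence applies. To find the pointwise limit, fix the $v_i$ for $i\in I$ and the
$\theta_i$ for $i\in J$. Then $E\to0$. The differences $\delta_i=z_i-x_i$ satisfy
$\sqrt t\,\delta_i\to\ii v_i\sqrt{x_i^*}$ for $i\in I$ and $\delta_i=O(1/t)$ for
$i\in J$. By Taylor's formula and~\eqref{eq:saddle},
\[
 t\log\frac{\lambda(z)}{\lambda(x)}-\ii\nu\cdot\theta
 =\sum_{i<d}\nu_i(e^{\ii\theta_i}-1-\ii\theta_i)
  +\frac t2\sum_{i,j<d}\delta_i\delta_j\,\partial_i\partial_j\log\lambda(x)+o(1).
\]
For $i\in I$, the $i$th term of the first sum tends to
$-\frac12v_i^2\,\partial_i\log\lambda(x^*)$. The second sum tends to a real quadratic
form in~$v$. The whole expression therefore tends to
\[
 -S(v)+\sum_{i\in J}\nu_i(e^{\ii\theta_i}-1-\ii\theta_i)
\]
with a real quadratic form~$S$, and $e^{-S}$ is integrable by the domination. Hence the
rescaled integral tends to
\[
 c(\xi^*,x^*)\int_{\R^I}e^{-S(v)}\,dv\
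 \prod_{i\in J}\frac{2\pi\,e^{-\nu_i}\nu_i^{\nu_i}}{\nu_i!}\ >0,
\]
where $0^0=1$. This contradicts $\gamma\le0$.
\end{proof}

The next lemma turns a condition at the individual points of $\Gamma$ into a polynomial
identity with positive coefficients.

\begin{lemma}\label{lem:identity}
Let $H,H_1,\dots,H_p$ be forms in $(y,x)$. Suppose that at every point of $\Gamma$ we
have $H(1;x)>0$ and
\[
 q(y)\equiv\sum_{i=1}^pw_iH_i(y;x)+\sum_{j=0}^{r-1}v_jy^j\pmod{\chi_\xi(y;x)}
\]
for some numbers $w_i\ge0$ and $v_j>0$. Then for every large $D$ there are forms
$B_i\succ0$ and $C_j\succ0$ in~$x$, of degrees $D-\deg H_i$ and $D-j$, such that
\begin{equation}\label{eq:identity}
 y^{D-\deg H}H\equiv\sum_{i=1}^pB_iH_i+\sum_{j=0}^{r-1}C_jy^j\pmod{\chi_\xi}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rem$ denote the remainder on division by $\chi_\xi$ with respect to~$y$. At a point
of~$\Gamma$, the polynomial $y^mH$ is congruent to $H(1;x)$ modulo $y-1$ and tends to
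zero modulo~$q$. Hence
\[
 \rem(y^mH)\to\frac{H(1;x)}{q(1)}\,q\qquad(m\to\infty).
\]
Call $w\in(0,\infty)^p$ \emph{admissible} at this point if all $r$ coefficients of
$\frac{H(1;x)}{q(1)}q-\sum_iw_i\rem(H_i)$ are greater than zero. Scaling the vector in
the hypothesis and increasing it slightly gives an admissible vector. The admissible
vectors at a point form a convex set, and admissibility is an open condition in the point
and the vector. A partition of unity therefore gives a continuous admissible choice
on~$\Gamma$. By compactness and the Weierstrass approximation theorem, we may take the
$w_i$ to be polynomials in $(\xi,x)$.

Let $w_{i,m}$ be the homogeneous part of $w_i$ of degree $m$ in~$x$. Let $\tau_t$ be the
sum of the $t$th powers of the roots of~$\chi_\xi$. The $\tau_t$ are forms of degree~$t$,
they satisfy~\eqref{eq:forms}, and they tend to $1$ on~$\Gamma$. For large $D$ define
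\[
 B_i=\sum_mw_{i,m}\,\tau_{D-\deg H_i-m},\qquad
 \sum_{j=0}^{r-1}C_jy^j=\rem\Bigl(y^{D-\deg H}H-\sum_iB_iH_i\Bigr).
\]
These are forms of the stated degrees, and \eqref{eq:identity} holds. As $D$ varies, each
$B_i$ satisfies~\eqref{eq:forms}. So does each~$C_j$, because
$y^m\equiv\sum_k\alpha_k(\xi)x^ky^{m-|k|}$ for $m\ge r$. On $\Gamma$ we have
$B_i\to w_i>0$, and the limits of the $C_j$ are greater than zero by admissibility.
Lemma~\ref{lem:coeff} completes the proof.
\end{proof}

We use \eqref{eq:identity} by freezing coefficients, as in the stability theory of
difference schemes~\cite{Jo}. To a form $F=\sum_{|\nu|\le D}F_\nu(\xi)x^\nu y^{D-|\nu|}$
of degree $D$ associate the linear form
\[
 [F]=\sum_{|\nu|\le D}F_\nu(n/|n|)\,U_\nu
\]
in the variables~$u$. If the $a_k$ are replaced by the constants $\alpha_k(n/|n|)$, the
recursion defining the $U_\nu$ is division by~$\chi_\xi$ with $\xi=n/|n|$. So
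\eqref{eq:limit} gives
\begin{equation}\label{eq:freeze}
 F\equiv F'\pmod{\chi_\xi}\quad\Longrightarrow\quad[F]=[F']+o(1).
\end{equation}
Here $o(1)$ stands for a linear form in $u$ whose coefficients tend to zero as
$|n|\to\infty$, uniformly for real $n\ge0$. If all $C_j\succ0$, then the coefficient of
every $u_\nu$ in $[\sum_{j<r}C_jy^j]$ is bounded below by a constant greater than zero.
This term therefore absorbs the error in~\eqref{eq:freeze}.

\begin{lemma}\label{lem:step}
For every sufficiently small $\eps>0$ there are $M,D,N$ such that $\Phi(\eps,M,D,N)$ is
true. They can be chosen so that the remainders $H_i$ of $y^M$ modulo $\chi_\xi^{(i)}$
satisfy $H_i(1;x)>0$ on~$\Gamma$ for $i=1,\dots,2r$.
\end{lemma}

\begin{proof}
Consider the monic real polynomials of degree $r$ having a simple root $\lambda>0$ that
exceeds all other roots in modulus. They form an open set. On it, the factorization
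$(y-\lambda)\tilde q$ gives analytic local coordinates $(\lambda,\tilde q)$, because
$\tilde q(\lambda)\ne0$. In particular, the map to the cofactor $\tilde q$ has a
surjective differential.

Fix a point of~$\Gamma$. By compactness, all estimates below are uniform in this point.
The $r$ directions $s(x)^jy^{r-j}$ in~\eqref{eq:pert} span the polynomials of degree less
than~$r$. Hence, for small~$\eps$, we have $\chi^{(i)}_\xi=(y-\lambda_i)q_i$, where the
$2r$ cofactors $q_i$ are of the form $q\pm\eps\dot q_j+O(\eps^2)$ and
$\dot q_1,\dots,\dot q_r$ span the polynomials of degree less than $r-1$. So, for
small~$\eps$, we have $q_i(1)>0$, and the convex hull of the $q_i$ contains a ball of
radius $c\eps$ around $q$ in the affine space of monic polynomials of degree $r-1$. Here
$c>0$ is a constant. Fix such an~$\eps$.

As in the previous proof, $H_i/\lambda_i^M\to q_i/q_i(\lambda_i)$ as $M\to\infty$. For a
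large $M$, each $H_i$ is therefore a positive multiple of a monic polynomial so close to
$q_i$ that $H_i(1;x)>0$ and that the convex hull of these monic polynomials still
contains a neighborhood of~$q$. Then $q-\eta(1+y+\dots+y^{r-1})$ is a nonnegative
combination of the $H_i$ for small $\eta>0$.

Put $H_0=1$. Lemma~\ref{lem:identity} now applies to $H=H_l$ for each
$l\in\{0,\dots,2r\}$, and we choose one $D>M$ that works for all~$l$. By the definition
of the sequences $f_i$ and by~\eqref{eq:limit},
\[
 U^{(l)}_0=[y^{D-\deg H_l}H_l]+o(1),\qquad
 U^{(i)}_\mu=[x^\mu H_i]+o(1)\quad(i\ge1,\ |\mu|=D-M).
\]
Let $B_{i,\mu}$ be the coefficient of $x^\mu$ in $B_i$ in the identity for~$H_l$. From
\eqref{eq:identity} and~\eqref{eq:freeze} we obtain
\[
 U^{(l)}_0=\sum_{i=1}^{2r}\ \sum_{|\mu|=D-M}B_{i,\mu}(n/|n|)\,U^{(i)}_\mu
   +\sum_\nu c_\nu(n)\,u_\nu ,
\]
where $B_{i,\mu}>0$ and all $c_\nu(n)$ exceed a constant greater than zero once $|n|$ is
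large. Thus $\Phi(\eps,M,D,N)$ is true for large~$N$.
\end{proof}

\begin{theorem}\label{thm:main}
For every recurrence of Poincar\'e type and all initial values, Algorithm~\ref{alg:2}
returns $\true$ if and only if $f$ is stably positive. It returns $\false$ if and only if
$f$ has a negative term.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:correct} and line~2, it remains to show termination for a
stably positive~$f$. If $f$ has finite support, line~3 eventually applies. Otherwise the
recurrence is dominant by Theorem~\ref{thm:nec}. Choose a unit fraction $\eps$ so small
that Lemma~\ref{lem:step} applies and that $f$ tolerates errors of size~$\eps d^r$. Take
$M$ and $D$ from that lemma. For large~$|n|$, the number $f_i(n)$ is a value of one of
the perturbed solutions in the definition of stability, so $f_i(n)\ge0$. Hence the test
in line~5 succeeds for large~$N$.
\end{proof}

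\begin{remark}
The errors in the definition of stability are additive. No algorithm can do the same for
relative errors. For an integer polynomial $A$ of degree~$m$, let $f(0)=1$ and
\[
 f(n)=\frac{2A(n)^2-1}{(1+|n|)^{2m}}\sum_{i=1}^df(n-e_i)\qquad(n\ne0).
\]
If $A$ has no zero in $\N^d\setminus\{0\}$, then $f$ stays positive under all relative
errors less than one. Otherwise $f$ has a negative term. Distinguishing these cases is
Hilbert's tenth problem, which is undecidable~\cite{Ma}.
\end{remark}

\subsection{Generic Initial Values}

Next we ask how common stability is among the positive solutions of a dominant
recurrence. Given a unit fraction $\eps$ and $M,D,N$ as in Lemma~\ref{lem:step}, call a
solution $f$ \emph{good} if $f_0,\dots,f_{2r}$ are nonnegative on all sufficiently high
levels. The good solutions form a convex cone. A positive good solution passes the test
in line~5 for large~$N$, so it is stably positive.

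The initial vectors whose solution is positive form a closed convex cone~$\mathcal P$.
The boundary of $\mathcal P$ has Lebesgue measure zero.

\begin{theorem}\label{thm:generic}
Let the recurrence be dominant.
\begin{itemize}
\item[(a)] Suppose that it has a stably positive solution $g$ with only finitely many
 zeros in~$\N^d$. Then every interior point of $\mathcal P$ gives a stably positive
 solution. Hence Algorithm~\ref{alg:2} terminates for all initial vectors outside the
 boundary of~$\mathcal P$.
\item[(b)] For given coefficients~$a_k$, such a solution $g$ exists whenever $n_0$ is
 sufficiently large.
\end{itemize}
\end{theorem}

\begin{proof}
(a) As in the proof of Theorem~\ref{thm:main}, choose the parameters so that $g$ is good.
Sums over $\nu$ will range over $\nu\in\N^d$ with $D-r<|\nu|\le D$. By $\Phi$ and the
boundedness of the coefficients, there is $c>1$ such that
\[
 0<\frac1N\sum_\nu g(n-\nu)\le g_i(n)\le c\sum_\nu g(n-\nu)\qquad(i=0,\dots,2r)
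\]
for all $n\in\N^d$ of high level.

Let $f$ come from an interior point of~$\mathcal P$. Then $h=f-\eta g$ is positive for
some $\eta>0$. For a large~$T$, the sequences $(h+Tg)_i$ are nonnegative on $D$
consecutive high levels, since these contain finitely many points of~$\N^d$. By~$\Phi$,
the solution $h+Tg$ is then good. But whenever $h+Tg$ is good with $T>0$, the formula
$\Phi$ and $h\ge0$ give
\[
 (h+Tg)_i(n)\ge\frac1N\sum_\nu(h+Tg)(n-\nu)\ge\frac TN\sum_\nu g(n-\nu)
 \ge\frac{T}{cN}\,g_i(n)
\]
on high levels. So $h+(1-\frac1{cN})Tg$ is good too. After finitely many repetitions the
factor in front of $g$ is below~$\eta$. Hence $f=h+\eta g$ is good, and therefore stably
positive.

(b) Fix $\eps,M,D$ as in Lemma~\ref{lem:step}, and let $n_0\to\infty$. For $n\in\N^d$ on
the levels $n_0-r,\dots,n_0+D-1$ put
\[
 \xi=\frac n{|n|},\qquad x=\frac{\xi}{\rho_\xi(\xi)},\qquad
 \tilde g(n)=\frac{|n|!}{n_1!\cdots n_d!}\;\rho_\xi(\xi)^{|n|-n_0}.
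\]
Then $(\xi,x)\in\Gamma$. For $\nu\in\N^d$ with $n-\nu$ on one of these levels, we have
$\tilde g(n-\nu)/\tilde g(n)=x^\nu+o(1)$ uniformly. This includes the case
$n-\nu\notin\N^d$, where $x^\nu=o(1)$.

Let $g$ be the solution whose initial values are $\tilde g$ on the last $r$ initial
levels and $1$ before. Since $\sum_k\alpha_k(\xi)x^k=1$, induction over the $D$ following
levels gives $g=(1+o(1))\tilde g$ there. On the levels $n_0+M,\dots,n_0+D-1$ it follows
that $g_i(n)/\tilde g(n)=H_i(1;x)+o(1)$, which is greater than zero. For large $n_0$, the
solution $g$ thus passes the test in line~5 with $N=n_0+D$. So it is stably positive, and
by the conclusion of $\Phi$ it has no zeros in~$\N^d$.
\end{proof}

By Theorems~\ref{thm:nec} and~\ref{thm:generic}, the dominance condition is sharp. It
holds if and only if, for some~$n_0$, the recurrence has a stably positive solution of
infinite support.

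\begin{remark}\label{rem:one}
Let $d=1$, let the recurrence be dominant with dominant eigenvalue~$\rho$, and let $f$ be
a positive solution with $f(n+1)/f(n)\to\rho$. This is the generic situation
of~\cite{KP,IS1}. Then $f_i(n)/f(n)\to H_i(1;1/\rho)>0$. So $f$ is good, and
Algorithm~\ref{alg:2} terminates.
\end{remark}

\begin{example}
Let $d=3$ and $c_1,c_2,c_3>0$, and consider
\[
 f(n)=f(n-e_1)+f(n-e_2)+f(n-e_3)
  -\frac{c_0+c_1n_1+c_2n_2+c_3n_3}{n_1+n_2+n_3}\,f(n-e_1-e_2-e_3).
\]
Here $\chi_\xi=y^3-s(z)y^2+\gamma z_1z_2z_3$ with $\gamma=\sum_{i=1}^3c_i\xi_i$. We claim
that the recurrence is dominant if and only if $c_1,c_2,c_3<4$.

If $\gamma\ge4$ for some~$\xi$, then there is no simple positive eigenvalue at
$x=(\frac13,\frac13,\frac13)$, and (D1) fails. Otherwise put
$\vartheta=(\gamma/4)^{1/3}<1$. Askey and Gasper~\cite{AG} showed that
$1/(1-s(z)+4z_1z_2z_3)$ has nonnegative Taylor coefficients. By scaling, so has
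\[
 V(z)=\frac{(1-\vartheta)\,s(z)}{1-\vartheta s(z)+\gamma z_1z_2z_3}.
\]
Where this series converges absolutely, $\chi_\xi(1;z)=0$ is equivalent to $V(z)=1$. For
$x\in\Delta$, the function $V(tx)$ increases to infinity on its interval of convergence.
It therefore takes the value $1$ at a unique point $t_0>0$ of that interval, with nonzero
derivative. As its linear term is nonzero, no other $t$ with $|t|\le t_0$ gives the
value~$1$. This is (D1). For $z^+=x$ and $t$ in the disc of convergence,
\[
 |V(tz)|\le V(|t|x)-(1-\vartheta)\,|t|\,(1-|s(z)|).
\]
By compactness, every root $t$ of $\chi_\xi(1;tz)$ thus satisfies
$|t|\ge t_0+\kappa'(1-|s(z)|)$ with a uniform $\kappa'>0$. This gives (D2).
\end{example}

For constant coefficients we can let the recurrence vary as well, and then no assumption
on $n_0$ is needed.

\begin{corollary}\label{cor:rat}
Fix $d$, $r$ and~$n_0\ge1$. In the space of pairs of polynomials
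$P,Q\in\R[x_1,\dots,x_d]$ with $\deg P<n_0$, $\deg Q\le r$ and $Q(0)=1$, there is an
algebraic hypersurface such that Algorithm~\ref{alg:2} terminates on the Taylor
coefficients of $P/Q$ for every pair with algebraic coefficients outside it.
\end{corollary}

\begin{proof}
A semialgebraic set with empty interior lies in a hypersurface, so we may discard
finitely many such sets. Write $Q=\chi_\beta(1;\,\cdot\,)$ and $P/Q=\sum_tF_t$ with $F_t$
homogeneous of degree~$t$. We may assume that the coefficient sequence $f$ is positive.

Discard the pairs for which the resultant of $P(te_1)$ and $Q(te_1)$, taken in $t$ with
formal degrees $n_0-1$ and~$r$, vanishes. Then $P(tz)$ and $Q(tz)$ are coprime for a
dense set of $z$ in $\C^d$ and in~$[0,\infty)^d$. For these $z$, the radius of
convergence of $P(tz)/Q(tz)$ is $1/\rho_\beta(z)$. The inequality
$|F_t(z)|\le F_t(z^+)$ gives $\rho_\beta(z)\le\rho_\beta(z^+)$, and for $z\ge0$
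Pringsheim's theorem shows that $\rho_\beta(z)$ is an eigenvalue. By continuity, $\beta$
is weakly dominant. Discard the boundary of the semialgebraic set of weakly dominant
vectors. By Lemma~\ref{lem:interior}, the recurrence is now dominant.

On $\Gamma$ we have $F_t(x)\to P(x)/q(1)$, so $P\ge0$ there. Discard the pairs with
$\min_\Gamma P=0$. They form a semialgebraic set, whose interior is empty because the
constant term of $P$ can be changed. For large~$t$, the polynomial
$\sum_{|n|=t}f_i(n)x^n$ is the part of degree $t$ of $H_i(1;x)P/Q$. These polynomials
satisfy \eqref{eq:forms} and tend to $H_i(1;x)P(x)/q(1)>0$ on~$\Gamma$. By
Lemma~\ref{lem:coeff}, $f$ is good.
\end{proof}

Extremal examples, such as the Askey--Gasper function itself, violate (D1) and lie on the
hypersurface.

\subsection{Arbitrary Initial Values}

Finally, we give a condition under which no initial values have to be excluded.

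\begin{theorem}\label{thm:all}
Let the recurrence be dominant, and suppose that for all $\xi,x\in\Delta$ the number
$\rho_\xi(x)$ is the only root of $\chi_\xi(\,\cdot\,;x)$ in $[0,\infty)$. Then
Algorithm~\ref{alg:1} terminates for all initial values.
\end{theorem}

\begin{proof}
At each point of~$\Gamma$, the monic polynomial $q$ has no root in $[0,\infty)$. By
P\'olya's theorem~\cite{Po}, all $m+r$ coefficients of $(y+1)^mq$ are greater than zero
for some~$m\ge1$. This property persists at nearby points and for larger~$m$, so one $m$
serves for all of~$\Gamma$. Since $(y-1)q=\chi_\xi$, we have $(y+1)^mq\equiv2^mq$.

Lemma~\ref{lem:identity} therefore applies to $H=1$ and the forms
$y^r,\dots,y^{m+r-1}$. For some $D\ge m+r$ it gives
\[
 y^D\equiv\sum_{j=0}^{m+r-1}C_jy^j\pmod{\chi_\xi},\qquad C_j\succ0 .
\]
By~\eqref{eq:freeze}, $U_0=\sum_j[C_jy^j]+o(1)$, and the terms with $j<r$ absorb the
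error. For large~$|n|$, the form $U_0$ is thus a nonnegative combination of the $U_\nu$
with $1\le|\nu|\le D$. Hence $\Psi(D,N)$ is true for all large~$N$.
\end{proof}

The hypothesis is decidable, and it allows negative coefficients. It holds, for instance,
for every recurrence with
$\chi_\xi=\bigl(y-\sum_i(2+\xi_i)z_i\bigr)\bigl(y^2+s(z)^2\bigr)$.

\begin{remark}
For $d=1$ and constant coefficients, recurrences with nonnegative coefficients like the
one constructed here go back to Roitman and Rubinstein~\cite{RR}. For $d=1$, the formula
$\Psi(D,N)$ implies the induction step formulas of~\cite{KP} of every length at least
$\max(D,N)$. Their first algorithm therefore terminates on balanced recurrences with
characteristic polynomial $(y-1)(y^2+uy+v)$ whenever the roots of the quadratic factor
lie in the open unit disc and neither is positive. This is their conjecture, as they
state it in words. The inequality displayed with it differs from that statement: it also
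admits $(u,v)=(-1,\frac1{10})$, where both roots are positive.
\end{remark}

\begin{remark}\label{rem:undec}
The second hypothesis of Theorem~\ref{thm:all} cannot be dropped, whatever algorithm is
used. By~\cite{Ma}, there are $d$ and $m$ such that it is undecidable whether an integer
polynomial $A$ of degree at most $m$ has a zero in~$\N^d$. The sequence
\[
 f(n)=\frac{|n|!}{n_1!\cdots n_d!}\,\bigl(2A(n)^2-1\bigr)
\]
is positive exactly when there is no such zero. Its generating function has the form
$P(x)/(1-s(x))^{2m+1}$ with $\deg P\le2m$. So, from level $2m+2$ on, $f$ satisfies the
recurrence with constant coefficients and characteristic polynomial
$(y-2s(z))(y-s(z))^{2m+1}$. This recurrence does not depend on~$A$. It is dominant,
because $\rho(z)=2|s(z)|$.
\end{remark}

One question remains open. When the limits $\alpha_k(\xi)$ depend on~$\xi$, positivity
might persist under all small changes of the polynomials $p_k$ of a given degree and still
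fail under errors that vary freely with~$n$. We do not know whether some algorithm
decides positivity for almost all recurrences of a given order and degree, as
Algorithm~\ref{alg:2} does in degree zero by Corollary~\ref{cor:rat}.

\end{document}
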